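# Nearly Instance-Optimal Counting of Hidden Objects on Known Planar Sites using Nearest-Neighbor Oracles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many nearest-neighbor queries does it take to count one particular hidden set of objects in the plane? We answer this question when the objects occupy an unknown subset of a known finite set of sites, such as a coordinate grid or an address list. The sites have known nonnegative integer weights, and $N$ bounds both their number and their total weight. The goal is to estimate the weight of the hidden set to relative error $\epsilon$ with probability $2/3$.

For every fixed $k$, we give a single algorithm for the top-$k$ oracle whose expected number of calls, on every hidden set, is within a factor $O(\log N+1/\epsilon)$ of that of any correct algorithm, even one designed for that set. This factor is best possible for $N\ge\epsilon^{-2}$. We also show that the optimal cost on a given set equals, up to absolute constants, the value of a fractional disk-covering program. The same method produces exactly uniform samples. In four dimensions, with $k=1$, the factor must be polynomial in $N$.

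**Keywords.** Hidden databases, Nearest neighbors, Size estimation, Instance optimality

## 1. INTRODUCTION

A health department wants to know how many pharmacies a map service lists. A regulator needs a random sample of the listings on a rental platform. A firm has bought an alleged copy of a competitor's database and wants to confirm its size. All three can reach the data only through a search box that returns the $k$ listings nearest to a location. The firm seems far better placed than the others, since its copy tells it where to look. How large is this advantage?

Dalvi, Kumar, Machanavajjhala, and Rastogi [8] posed the problem of estimating an aggregate through such an interface with a minimum number of calls. Their estimator queries a random location and reweights the answer by the area of its Voronoi cell. Its variance is large on skewed data, and their experiments show that side information, such as population density, can reduce it greatly. They did not determine the minimum.

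The minimum depends strongly on the data. If the objects are scattered, any one of them may conceal a dense cluster, and excluding this is expensive. Suppose instead that the objects fill a $\sqrt\Delta\times\sqrt\Delta$ block of a $\Delta\times\Delta$ grid. Then the unweighted Voronoi estimator has relative variance $\Omega(\Delta)$, and a crawl takes $\Omega(\Delta/k)$ calls. Yet four well-placed calls show that the rest of the grid is empty, after which a few samples suffice. We therefore look for one algorithm that does nearly as well on each dataset as any algorithm can.

### 1.1 Main contributions

We assume that the hidden set $D$ is a subset of a known finite set $U$ of sites. One may take $U$ to be all locations representable at the precision of the interface. No assumption is made on how $D$ is distributed in $U$. Let $\mathrm{OPT}(D)$ be the least expected number of calls made on $D$ by an algorithm that is correct, with probability $2/3$, on every subset of $U$. Such an algorithm may have a full copy of $D$ built in, but it must still be correct when the copy is wrong.

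Our main result is an algorithm that, in the plane and for fixed $k$, makes
$$O(\log N+1/\epsilon)\cdot\mathrm{OPT}(D)$$
expected calls on every $D$ (Theorem 3). So at constant accuracy, no side information about $D$ saves more than a logarithmic factor, unless one accepts failure when that information is wrong. The factor is tight for $N\ge\epsilon^{-2}$ (Theorem 21).

The proof identifies $\mathrm{OPT}(D)$, up to absolute constants, with the cost of fractionally covering $U$ by disks that contain few objects, with a penalty for the weight left uncovered (Theorem 15). Our algorithm finds a comparable cover without knowing in advance which disks contain few objects.

We extend the method to exactly uniform sampling and to bounded attributes that are revealed only on retrieval. The dependence on $k$ is polynomial, and it disappears if our algorithm receives $4k$ results per call while its competitor receives $k$. Finally, the result depends on the dimension: in $\mathbb R^4$, with $k=1$, there are site sets on which every algorithm loses a factor $\Omega(N^{1/7})$ (Theorem 22).

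We count only oracle calls, and do not optimize the computation between them.

### 1.2 Related work

Liu et al. [16] improved the estimator of [8] by computing Voronoi cells exactly and by reducing its variance. Crawling the whole hidden set is studied in [22, 14, 20], and Black and So [4] give tight worst-case bounds for it in normed spaces. Any crawl takes at least $|D|/k$ calls. Ron and Tsur [21] estimate the size of a hidden subset of a known universe using group queries and conditional samples. Bhattacharya et al. [3] give almost instance-optimal sum estimation from weighted samples. We know of no earlier instance-wise optimality guarantee for estimating aggregates with a nearest-neighbor oracle.

Instance optimality was introduced by Fagin, Lotem, and Naor [10]. See [1] for geometric algorithms and [11] for decision trees. The closest results to ours concern labeling a known point set. Har-Peled, Jones, and Rahul [13] classify $n$ planar points against a convex body, given by a separation oracle, within a factor $O(\log^2 n)$ of the optimum for the instance. Ashur and Har-Peled [2] label $n$ points in $\mathbb R^d$ that can be covered by $q$ monochromatic balls, using $O(q^{d+2}\log^{d+2}n)$ colored nearest-neighbor queries. We need a cost linear in $q$, and we must compete with randomized algorithms that leave most sites unexamined.

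Several ingredients are borrowed. Reweighting for geometric covers is due to Clarkson [7] and Brönnimann and Goodrich [6]. The alternation between learning and covering follows Gupta, Kehne, and Levin [12], and the halving of weights follows the weighted majority algorithm [15]. Lemma 12 extends the centerpoint queries of Maass and Turán [17] to top-$k$ answers. Lemma 11 is in the spirit of the Mnets of Mustafa and Ray [19]. Lifting point–line incidences to halfspaces, as in Section 5.3, is a known device in range searching [9].

## 2. AGGREGATE STATISTICS ESTIMATION

### 2.1 Problem definition

Let $U\subset\mathbb R^2$ be a known finite set of *sites*. Let $f:U\to\mathbb Z_{\ge0}$ be known and not identically zero, and write $f(X)=\sum_{u\in X}f(u)$. Counting is the case $f\equiv1$. Let $N\ge2$ be an upper bound on $|U|$ and $f(U)$, and let $0<\epsilon\le1/2$.

The *objects* form an unknown set $D\subseteq U$. Given any $c\in\mathbb R^2$, the oracle $\Gamma_k$ returns the $k$ objects nearest to $c$, or all of $D$ if $|D|<k$. Ties are broken by a fixed infinitesimal displacement of $c$. Hence we may assume that the sites have distinct distances from each query. A call at a site reveals whether that site is an object.

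**PROBLEM 1.** *Using $\Gamma_k$, output a number that is within $\epsilon f(D)$ of $f(D)$ with probability at least $2/3$.*

**DEFINITION 2 (COMPETITIVE RATIO).** *An* estimator *is a randomized algorithm that solves Problem 1 for every $D\subseteq U$. Let $\mathrm{OPT}(D)$ be the infimum, over all estimators, of the expected number of calls on $D$. An estimator has* ratio *$\alpha$ if it makes at most $\alpha\cdot\mathrm{OPT}(D)$ expected calls on every $D\subseteq U$.*

**THEOREM 3.** *For every planar $U$ and all $f,k,\epsilon$ as above, Algorithm 1 is an estimator with ratio $O(k^3(k+\log N)+1/\epsilon)$.*

### 2.2 Approach

A query ranks the sites by distance. We call a nonempty prefix of such a ranking a *disk*, and the query a *center* of that disk. Every single site is a disk. The bisectors of the sites determine $O(N^4)$ rankings, so the number $M$ of disks satisfies $\ln M=O(\log N)$. For weights $x_B$ on the disks, write $x(u)=\sum_{B\ni u}x_B$.

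**DEFINITION 4 (VIEW, LIGHT DISK).** *The* view *of a query is the prefix of its ranking that ends at the $k$th object, or all of $U$ if $|D|<k$. A disk $B$ is* light *if $|B\cap D|<k$ or $|B|=1$.*

Three facts are immediate.

* A set $D'$ gives the same answer to a query as $D$ if and only if the two sets agree on the view of that query under $D$.
* A light disk is contained in the view of its center.
* A view is a union of one or two light disks, obtained by splitting off its last site.

Put $\tau=\epsilon\max\{f(D),1\}$.

**DEFINITION 5 (COVER NUMBER).** *The* cover number *of $D$ is*
$$\kappa(D)=\min_x\Big[\sum_Bx_B+\frac1\tau\sum_{u\in U}f(u)\max\{0,1-x(u)\}\Big],\tag{1}$$
*where $x$ ranges over nonnegative weights on the light disks.*

We abbreviate $\kappa(D)$ to $\kappa$. Since $f(U)\ge\tau$, we have $\kappa\ge1$.

Our algorithm maintains a set $R$ of unresolved sites and a set $K$ of known objects, with $K=D\setminus R$. Suppose we have a deterministic procedure COVER$(q)$ that updates $R$ and $K$ using at most $\lambda q$ calls, where $\lambda\ge1$. Suppose also that it never enlarges $R$, and that on termination
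$$q\ge\kappa\quad\Longrightarrow\quad f(R)<4q\tau.\tag{2}$$
The procedure is told neither $\kappa$ nor $\tau$. Algorithm 1 doubles $q$ until sampling from the remaining sites becomes affordable. Only COVER changes $R$ and $K$. All draws are independent and proportional to $f$.

**Algorithm 1** COVERANDSAMPLE

1. Set $R\leftarrow U$, $K\leftarrow\emptyset$, and $m\leftarrow\lceil12/\epsilon^2\rceil$.
2. For $q=1,2,4,\dots$:
   * (a) Run COVER$(q)$ and set $W\leftarrow f(R)$.
   * (b) If $W\le q$, query every site of $R$ with positive weight and return $f(D)$ exactly.
   * (c) If $W\le\epsilon qf(K)$, go to Step 3.
   * (d) Draw $\mathrm{Poisson}(\epsilon q)$ sites from $R$ and query them. If any is an object, go to Step 3.
3. Draw sites from $R\cup K$, querying those in $R$, until $m$ of the draws are objects. If this takes $t$ draws, return $m(W+f(K))/t$.

**LEMMA 6.** *The output of Algorithm 1 is within $\epsilon f(D)$ of $f(D)$ with probability at least $2/3$.*

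PROOF. Step 2(b) is exact, so condition on any history that leads to Step 3. Then $f(D)>0$, and each draw is an object with probability $p=f(D)/(W+f(K))$. Thus $t$ has mean $m/p$ and variance at most $m/p^2$. By Chebyshev's inequality,
$$\Pr\big[\,|tp/m-1|>\epsilon/2\,\big]\le\frac4{m\epsilon^2}\le\frac13.$$
Outside this event, the output $f(D)\cdot m/(tp)$ has relative error at most $\epsilon$. □

**LEMMA 7.** *For any choice of $m\ge1$, Algorithm 1 makes $O(\kappa(\lambda+\epsilon m))$ expected calls.*

PROOF. By Wald's identity, Step 3 costs $mW/f(D)$ expected calls. We charge this cost to the round that jumps to Step 3. If the jump comes from (c), the cost is at most $\epsilon qm$. A jump from (d) has probability at most $\epsilon qf(D)/W$, so its expected charge is also at most $\epsilon qm$. Hence round $q$, if reached, costs $O(q(\lambda+\epsilon m))$ in expectation.

Let $q_0$ be the least power of two that is at least $\kappa$. By (2), $W<4q_0\tau$ from round $q_0$ on. If $f(D)=0$, then $W<2q_0$, and the algorithm stops by round $2q_0$.

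Otherwise $W<4q_0\epsilon f(D)$. Consider a round $q\ge8q_0$. If $f(K)\ge f(D)/2$, the condition in (c) holds. If not, then $f(D\cap R)\ge f(D)/2$, and (d) misses with probability at most $e^{-q/(8q_0)}$. So the expected sum of the values of $q$ that are reached is $O(q_0)=O(\kappa)$. □

It remains to implement COVER and to compare $\kappa$ with $\mathrm{OPT}(D)$.

## 3. DISK COVER COMPUTATION

The obstacle to achieving (2) is that lightness depends on $D$. A disk may look promising until a call reveals objects inside it, and we cannot afford a call for each object. We will choose calls that make progress under either outcome.

### 3.1 Techniques from literature

We use Helly's theorem: a finite family of convex sets in the plane with empty intersection has at most three members with empty intersection. We also use the following two results.

**THEOREM 8 (SHALLOW CUTTINGS [18]).** *Given $n$ nonvertical planes in $\mathbb R^3$ and parameters $1\le r\le n$ and $\ell\le n$, the points lying below at most $\ell$ planes can be covered by $O(r(1+\ell r/n)^2)$ closed, possibly unbounded, simplices. The interior of each simplex meets at most $n/r$ planes.*

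**THEOREM 9 (SET PAIRS [5]).** *Let $A_1,\dots,A_s$ have size at most $a$, and let $Y_1,\dots,Y_s$ have size at most $b$. If $A_i\cap Y_j=\emptyset$ exactly when $i=j$, then $s\le\binom{a+b}a$.*

A disk *splits* a set of sites if it contains some but not all of them. The next lemma is a weighted form of Theorem 8. It drives both our algorithm and the matching lower bound.

**LEMMA 10.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\pi$ be a probability distribution on the disks, and let $0<\gamma\le1$. The sites with $\pi(u)\le\gamma$ can be partitioned into at most $C_0/\gamma$ parts, each split by disks of total probability at most $\gamma/4$.*

PROOF. Lift each site $u$ to $(u,|u|^2)$. Each disk then consists of the sites below some plane that passes through no lifted site. Put $Q=8M/\gamma$. For each disk $B$, take $\lceil Q\pi_B\rceil$ copies of its plane, perturbed so slightly that no site changes sides. The number $n$ of planes lies in $[Q,2Q]$. A site with $\pi(u)\le\gamma$ lies below at most $\gamma Q+M\le2\gamma Q$ planes.

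Apply Theorem 8 with $r=8/\gamma$ and $\ell=\min\{n,2\gamma Q\}$. Since $\ell r/n\le16$, we obtain $O(1/\gamma)$ simplices. Assign each of our sites to a simplex containing it. If a disk splits the sites assigned to a simplex, all its copies meet the interior of that simplex. There are at most $n/r\le\gamma Q/4$ such copies in total. □

### 3.2 Our algorithm

We maintain a distribution $\pi$ on the disks that may still be light. We need two primitives. The first finds a set of substantial weight that many of these disks contain entirely.

**LEMMA 11.** *Let $H\subseteq U$ satisfy $f(H)>0$, and suppose $\pi(u)\ge\delta>0$ for all $u\in H$. Then there is $X\subseteq H$ with*
$$f(X)\ge\frac{\delta f(H)}{2C_0}\qquad\text{and}\qquad\sum_{B\supseteq X}\pi_B\ge\frac\delta4.$$

PROOF. Let $\gamma_j=2^{-j}$ for $j\ge0$, and let $H_j=\{u\in H:\gamma_j/2<\pi(u)\le\gamma_j\}$. Only indices with $\gamma_j\ge\delta$ occur, and the sum of $\delta/\gamma_j$ over these indices is less than 2. So for one of them, $f(H_j)\ge\delta f(H)/(2\gamma_j)$.

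Partition $H_j$ by Lemma 10 with $\gamma=\gamma_j$, and let $X$ be the heaviest part. It has the claimed weight. The disks containing a fixed site of $X$ have probability more than $\gamma_j/2$, and those splitting $X$ have probability at most $\gamma_j/4$. The remaining ones contain $X$. □

The second primitive finds a call that either resolves $X$ or reveals a new object lying in many of the disks that contain $X$. Put
$$\theta=\frac1{3\binom{k+2}3}.$$

**LEMMA 12.** *Let $X,K\subseteq U$ with $X\ne\emptyset$. Let $\sigma$ be a distribution on disks, each of which contains $X$ and fewer than $k$ sites of $K$. Then there is a query for which the shortest prefix $P$ containing $X$ satisfies*
$$|P\cap K|<k\qquad\text{and}\qquad\sigma(p)\ge\theta\ \text{ for all }p\in P\setminus K.$$

PROOF. For a site $p$, let
$$C_p=\{c:|c-u|<|c-p|\text{ for all }u\in X\}.$$
This set is open and convex. A query $c$ has $p\notin P$ exactly when $c\in C_p$. Let $Z=\{p\in U\setminus K:\sigma(p)<\theta\}$. Call $A\subseteq K\cup Z$ an *obstruction* if $|A|\le3$ and $\bigcap_{p\in A}C_p=\emptyset$.

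Suppose the lemma fails, and take any $Y\subseteq K$ with $|Y|<k$. The sets $C_p$ with $p\in(K\cup Z)\setminus Y$ have empty intersection, since a generic point of the intersection would be a suitable query. By Helly's theorem, some obstruction is disjoint from $Y$.

Choose a minimal family of obstructions $A_1,\dots,A_s$ such that every such $Y$ is disjoint from one of them. By minimality, for each $i$ there is such a set $Y_i$ that is disjoint from $A_i$ and meets every other $A_j$. Theorem 9 gives $s\le\binom{k+2}3$.

Now let $B$ be in the support of $\sigma$. Some $A_i$ is disjoint from $B\cap K$. A center of $B$ lies in $C_p$ for every $p\notin B$, so $B$ must contain a site of $A_i$. That site belongs to $Z$. Thus a set of at most $3s\le1/\theta$ sites of $Z$ meets every disk in the support of $\sigma$. This is impossible, because each of these sites has $\sigma(p)<\theta$. □

Define
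$$T(q)=\big\lceil64q(\ln M+k)/\theta+32C_0q\ln N\big\rceil+1.$$

**Algorithm 2** COVER$(q)$

1. Set $\delta\leftarrow1/(8q)$, and $y_B\leftarrow1$ for every disk $B$.
2. Repeat $T(q)$ times, stopping early if $f(R)=0$:
   * (a) Set $y_B\leftarrow0$ whenever $|B|>1$ and $|B\cap K|\ge k$. Let $\pi$ be $y$ normalized to sum to one, and let $L=\{u\in R:\pi(u)<\delta\}$.
   * (b) If $f(L)\ge f(R)/2$, multiply each $y_B$ by $1+f(B\cap L)/f(L)$ and begin the next iteration.
   * (c) Obtain $X$ from Lemma 11 with $H=R\setminus L$. If $X$ is a single site, let $c$ be that site. Otherwise obtain $c$ from Lemma 12, with $\sigma$ equal to $\pi$ conditioned on containing $X$.
   * (d) Query $c$. Remove its view from $R$, and add the returned objects to $K$.
   * (e) If the view does not contain $X$, pick a returned object $p$ that was not previously in $K$. Halve $y_B$ for every $B\ni p$.

Call an iteration a *boost* if it ends in (b), a *success* if its view contains $X$, and a *failure* otherwise.

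The steps are well defined. When $|X|>1$, Step (a) ensures the hypothesis of Lemma 12. When $|X|=1$, the iteration is a success. In a failure, the view is a proper prefix of $P$, so all $k$ returned objects lie in $P$. At least one of them is new, and every new one satisfies
$$\pi(p)\ge\theta\delta/4.\tag{3}$$

**THEOREM 13.** *COVER$(q)$ satisfies (2) and makes $O(q\,k^3(k+\log N))$ calls.*

PROOF. There are at most $T(q)$ calls. Let $q\ge\kappa$, and suppose that $f(R)\ge4q\tau$ at the end, and hence throughout. Then all $T(q)$ iterations are executed. We bound the number of each kind.

A success multiplies $f(R)$ by at most $1-\delta/(4C_0)=1-1/(32C_0q)$. Since $f(R)$ remains an integer in $[1,N]$, there are at most $32C_0q\ln N$ successes.

Take an optimal $x$ in (1), and add weight to a singleton until $\sum_Bx_B=q$. For every set $L$ of sites,
$$\sum_Bx_Bf(B\cap L)=\sum_{u\in L}f(u)x(u)\ge f(L)-q\tau.\tag{4}$$
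Consider the potential
$$\Phi=\sum_{B:x_B>0}x_B\ln y_B-q\ln\sum_By_B.$$
It starts at $-q\ln M$ and is never positive. Step (a) never sets the weight of a light disk to zero, so it cannot decrease $\Phi$.

In a boost, $f(L)\ge2q\tau$. By (4) and the inequality $\ln(1+a)\ge a\ln2$ on $[0,1]$, the first term of $\Phi$ rises by at least $(\ln2)/2$. The total weight is multiplied by
$$1+\frac1{f(L)}\sum_{u\in L}f(u)\pi(u)\le1+\delta.$$
So $\Phi$ rises by at least $(\ln2)/2-1/8>1/5$.

In a failure, (3) shows that the total weight is multiplied by at most $1-\theta\delta/8$. This contributes at least $q\theta\delta/8=\theta/64$ to $\Phi$. The first term may fall. However, a light disk contains at most $k$ objects, and each halving is caused by a new object. Over the whole run, these losses therefore total at most $qk\ln2$.

It follows that there are at most $64q(\ln M+k)/\theta$ boosts and failures. The total number of iterations is then less than $T(q)$, a contradiction. □

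### 3.3 Optimality

An estimator does not have to resolve every site. It does have to touch every heavy set.

**LEMMA 14.** *Let $f(X)>8\epsilon f(D)$. When any estimator runs on $D$, some view meets $X$ with probability at least $1/3$.*

PROOF. Since $f(D\cup X)-f(D\setminus X)=f(X)$, one of these two sets, say $D'$, has $\Delta=|f(D')-f(D)|>4\epsilon f(D)$. An output acceptable for both $D$ and $D'$ would give
$$\Delta\le\epsilon(f(D)+f(D'))\le2\epsilon f(D)+\Delta/2,$$
which is impossible. So the output is acceptable for $D$ with probability at least $2/3$ on $D$, and at most $1/3$ on $D'$. With the same random choices, the two runs coincide unless a view under $D$ meets $X$. □

**THEOREM 15.** *In the plane, $\mathrm{OPT}(D)=\Theta(\kappa(D))$, with absolute constants. The bound $\mathrm{OPT}(D)=O(\kappa(D))$ holds in every dimension.*

PROOF. *Lower bound.* Consider an estimator that makes $q$ expected calls on $D$. One of $\emptyset$ and $U$ has no acceptable output in common with $D$, so a call is made with probability at least $1/3$.

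Split each view into one or two light disks. Let $z_B$ be the expected number of times that $B$ occurs, and let $Z=\sum_Bz_B$. Then $1/3\le Z\le2q$. Apply Lemma 10 with $\pi=z/Z$ and $\gamma=1/(4Z)$. The sites with $z(u)\le1/4$ are partitioned into at most $4C_0Z$ parts.

A disk that meets a part either contains it or splits it. So some view meets a given part with probability at most $1/4+1/16<1/3$. By Lemma 14, each part has weight at most $8\tau$. Taking $x=4z$ in (1) gives
$$\kappa\le4Z+32C_0Z=O(q).$$

*Upper bound.* Let $x$ be optimal, and let $S=\{u:x(u)<1/2\}$, so that $f(S)\le2\kappa\tau$. Query the centers of $\lceil8\kappa\rceil$ disks drawn in proportion to $x$. Also query $\lceil8\kappa\rceil$ sites of $S$ drawn in proportion to $f$. Omit either batch if its total weight is zero. If all answers agree with $D$, output $f(D)$. Otherwise query every site and output the exact value. This makes $O(\kappa)$ calls on $D$.

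Suppose the input is $D'$ and $f(D)$ is not acceptable for it. Then the symmetric difference $E$ of the two sets has $f(E)\ge|f(D)-f(D')|\ge\tau/2$. If $E\not\subseteq S$, each drawn disk meets $E$ with probability at least $1/(2\kappa)$. If $E\subseteq S$, each drawn site lies in $E$ with probability at least $1/(4\kappa)$. Either event changes an answer. So the error probability is at most $e^{-2}<1/3$. □

Theorem 3 follows from Lemmas 6 and 7 and Theorems 13 and 15.

## 4. EXTENSIONS

The sites remain planar throughout this section.

### 4.1 Uniform samples and averages

Take $f\equiv1$ and $\epsilon=1/2$ in the definition of $\kappa$. Assume $|U|\ge2$ and $D\ne\emptyset$.

**THEOREM 16.** *One can draw $m$ independent, exactly uniform objects with $O(\kappa\cdot(k^3(k+\log N)+m))$ expected calls. Conversely, if an algorithm outputs a sample within total variation distance $1/10$ of uniform for every nonempty hidden set, then it makes $\Omega(\kappa)$ expected calls on $D$.*

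PROOF. Run Algorithm 1 with the given $m$. The objects drawn in Step 3 are independent and uniform, and in Step 2(b) all of $D$ is known. Lemma 7 bounds the cost.

For the converse, let $|X|>4|D|$. The sampler outputs an element of $D$ with probability at least $0.9$ on $D$, and at most $0.35$ on $D\cup X$. So the conclusion of Lemma 14 holds for it. Comparing two distinct singletons shows that it makes a first call with probability at least $0.8$, whatever the input. The lower bound in Theorem 15 uses only these two facts. □

Thus uniform sampling and constant-accuracy counting are governed by the same quantity on every instance. Averaging any attribute over the samples gives an exactly unbiased estimate of its mean.

### 4.2 Hidden attributes

An attribute such as cuisine is seen only when the object is retrieved. Suppose each object $u$ has a hidden integer value $0\le g(u)\le f(u)$, which the oracle returns with it. Put $g=0$ outside $D$. An estimator must now approximate $g(D)$ for every pair $(D,g)$.

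**THEOREM 17.** *Theorems 3 and 15 hold in this model, with $\tau=\epsilon\max\{g(D),1\}$ and with Algorithm 1 modified as below.*

PROOF. COVER and its analysis are unchanged. In Algorithm 1, give each site of $K$ weight $g$ in place of $f$. Count a drawn site $u\in R$ as an object with probability $g(u)/f(u)$. Lemmas 6 and 7 then hold with $g(D)$, $g(K)$, and $g(D\cap R)$ in place of the corresponding values of $f$.

In Lemma 14, compare the instance in which $X$ is absent with the one in which all of $X$ is present with $g=f$. Their sums again differ by $f(X)$. In the upper bound of Theorem 15, let $E$ be the set of sites where the two instances differ in membership or value. Then $f(E)$ is at least the difference of their sums, as required. □

### 4.3 Longer result lists

**THEOREM 18.** *With access to $\Gamma_{4k}$, Problem 1 can be solved with $O(\log N+1/\epsilon)\cdot\mathrm{OPT}(D)$ expected calls. Here $\mathrm{OPT}$ refers to $\Gamma_k$, and the constant is independent of $k$.*

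PROOF. Keep the definition of light disks. In Step (c) of COVER, apply Lemma 12 with $1$ in place of $k$ and $\emptyset$ in place of $K$. Every site of $P$ then has $\sigma(p)\ge1/3$. Replace the halving in Step (e) by the zeroing rule of Step (a).

In a failure, the $4k$ returned objects lie in $P$. A disk drawn from $\sigma$ contains at least $4k/3$ of them on average, and never more than $4k$. So it contains at least $k$ of them with probability at least $1/9$. All such disks receive weight zero, which raises $\Phi$ by at least $q\delta/36=1/288$. No light disk loses weight. The proof of Theorem 13 now works with $T(q)=O(q\log N)$. □

## 5. LOWER BOUNDS

We show that both terms in Theorem 3 are necessary for fixed $k$, and then that the theorem fails in four dimensions. The estimators here may be tailored to $U$ and $f$.

### 5.1 Dependence on the number of sites

**LEMMA 19.** *For every $h\ge1$, there are $O(kh2^h)$ planar sites and a 0/1 function $f$ for which every estimator has ratio $\Omega(h)$. For constant $\epsilon$, the same holds with $f\equiv1$.*

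PROOF. *Construction.* Let $\delta_1$ be a small absolute constant. Put $\rho_j=\delta_j^4$ and $\delta_{j+1}=\rho_j^2$. Let $\omega(t)=(t,t^2)$ and $e(t)=(1,2t)$. For a binary string $v$ of length $j\in\{1,\dots,h\}$, put $t_v=\sum_{i\le j}v_i\delta_i$. The $2k$ *guards* of $v$ are the points
$$\omega(t_v)+a\,e(t_v)-(0,9\rho_j^3),\qquad a=\pm(1+i/k)\rho_j,\quad0\le i<k.$$
For $s\in\{0,1\}^h$, let $X_s$ consist of $9kh$ points $\omega(t)$ with $t_s\le t\le t_s+\delta_{h+1}$. The sites are all the guards and all the points of the sets $X_s$. Let $f$ be the indicator of $\bigcup_sX_s$, or let $f\equiv1$. Let $D_s$ consist of the $2kh$ guards of the prefixes of $s$.

*Each $D_s$ has small $\mathrm{OPT}$.* Let $v$ have length $j$, and put $\Delta=t_v-t_s$. The height of a guard of $v$ above the tangent to the parabola at $\omega(t_s)$ is
$$\Delta^2+2a\Delta-9\rho_j^3.$$
If $v$ is a prefix of $s$, then $|\Delta|\le2\rho_j^2$ and the height is negative. Otherwise $|\Delta|\ge\delta_j/2$ and the height is positive. The parabola lies on or above its tangent. Thus a line, and hence a large circle, separates $U\setminus D_s$ from $D_s$, so $U\setminus D_s$ is a light disk. This gives $\kappa(D_s)=1$ for the indicator function, and $\kappa(D_s)\le1+1/\epsilon$ for $f\equiv1$.

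*A query sees past the guards of few strings.* Call a site *deeper than $v$* if it is a guard of a proper extension of $v$, or if it lies in some $X_s$ with $v$ a prefix of $s$. Such a site $z$ is within $O(\rho_j^2)$ of $\omega(t_v)$. For a query $c$, let
$$\varphi(t)=\langle c-\omega(t),e(t)\rangle=c_1+(2c_2-1)t-2t^3.$$
For a guard $b$ of $v$ with parameter $a$, expansion around $\omega(t_v)$ gives
$$|c-z|^2-|c-b|^2=2a\varphi(t_v)+O\big(\rho_j^2(1+|c|)\big).$$
Call $v$ *open* if $|\varphi(t_v)|\le C_1\rho_j(1+|c|)$, where $C_1$ is a sufficiently large absolute constant. If $v$ is not open, then $k$ of its guards precede all deeper sites.

At most three strings of each length $j$ are open. Indeed, their values $t_v$ lie in $[0,1]$ and are $\delta_j/2$-separated. If four were open, Lagrange interpolation would bound every coefficient of $\varphi$ by
$$O(\rho_j\delta_j^{-3})(1+|c|)=O(\delta_1)(1+|c|).$$
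But the largest coefficient has absolute value at least $(1+|c|)/4$. This is a contradiction for small $\delta_1$.

*Finding $X_s$ is slow.* Choose $s$ uniformly at random and run an estimator on $D_s$. Maintain a revealed prefix of $s$ of length $\ell$, initially zero. At each query, reveal further bits up to the first length $J>\ell$ at which the prefix is not open, and set $\ell=J$. If there is no such length, set $\ell=h+1$ and stop this process.

When $J\le h$, the revealed prefix determines the answer, and the view misses $X_s$. The unrevealed bits therefore remain uniform. One query increases $\ell$ by more than $i$ with probability at most $\min\{1,3\cdot2^{-i}\}$, so the expected increase is less than 4.

By Lemma 14, some view meets $X_s$ with probability at least $1/3$, and in that case $\ell$ reaches $h+1$. Hence the expected number of calls is at least $(h+1)/12$ for some $s$. Theorem 15 completes the proof. □

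This construction uses coordinates of very high precision. We do not claim the bound for grids.

### 5.2 Dependence on the accuracy

**LEMMA 20.** *With $f\equiv1$ and a suitable set of at most $\epsilon^{-2}$ sites, every estimator has ratio $\Omega(1/(k\epsilon))$.*

PROOF. Every ratio is at least 1, so we may assume that $\epsilon$ is small. Take any $n=\lfloor a/\epsilon^2\rfloor$ sites, where $a$ is a small constant, and let $D$ be a uniformly random subset. We always have $\kappa\le n$. When $|D|\ge n/4$, taking $x=0$ gives $\kappa\le4/\epsilon$. As $\Pr[|D|<n/4]\le e^{-n/8}$, we obtain $E[\mathrm{OPT}(D)]=O(1/\epsilon)$.

Given the history of a run, the memberships of the sites outside all views are independent fair coins. Suppose at least $n/2$ of them remain at termination. Then $|D|$ is within $\epsilon n$ of the output with probability $O((\epsilon n+1)/\sqrt n)$, which is at most $1/3$. So an estimator must expose more than $n/2$ coins with probability at least $1/3$. Each call exposes at most $2k$ coins in expectation. The expected number of calls is therefore at least $n/(12k)$. □

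Lemmas 19 and 20 together give the following.

**THEOREM 21.** *Fix $k$. For all $0<\epsilon\le1/2$ and $N\ge\epsilon^{-2}$, there are at most $N$ planar sites and a 0/1 function $f$ for which every estimator has ratio $\Omega(\log N+1/\epsilon)$.*

### 5.3 Dependence on the dimension

**THEOREM 22.** *Let $k=1$. For arbitrarily large $N$, there are at most $N$ sites in $\mathbb R^4$ and a 0/1 function $f$ for which every estimator has ratio $\Omega(N^{1/7})$.*

PROOF. *Construction.* For a large integer $t$, let $G=\{1,\dots,t\}\times\{1,\dots,t^2\}$, viewed in the real projective plane. Call a line *special* if it meets $G$ and has slope in $\{1,\dots,t\}$. There are at most $2t^3$ special lines. Each contains at most $t$ points of $G$, and each point of $G$ lies on exactly $t$ of them.

Let $\mathcal L$ consist of the special lines and all lines through two points of $G$. The points of $G$ cut each projective line of $\mathcal L$ into arcs. On each arc place a *blocker* that lies on no other line of $\mathcal L$. There are $O(t^6)$ blockers.

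Represent projective points by unit vectors $\pm v\in\mathbb R^3$, and map them to $vv^{\mathsf T}$. The images lie on the 4-sphere of symmetric matrices with trace 1 and Frobenius norm 1. A line with unit normal $w$ is mapped homeomorphically onto a circle. The linear function $A\mapsto w^{\mathsf T}Aw$ equals $\langle w,v\rangle^2$ at $vv^{\mathsf T}$. So for small $\eta>0$, the cap $\{w^{\mathsf T}Aw<\eta\}$ contains exactly those grid points and blockers that lie on the line.

Project stereographically to $\mathbb R^4$ from the image of a point lying on no line of $\mathcal L$. Let $U$ consist of the images of the grid points and blockers, and let $f$ be the indicator of $G$. For small $\eta$ the closed caps avoid the pole, so the caps become balls. The circles remain circles, and a ball meets a circle in a connected set. We obtain two properties.

1. The sites on any line of $\mathcal L$ are exactly the sites in some ball.
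2. A ball containing two grid points contains a blocker of the line through them.

*Clear* each special line independently with probability $p=(\ln t)/t$. Let $D$ consist of the blockers of all lines of $\mathcal L$ that are not cleared. Then $D\ne\emptyset$ and $f(D)=0$.

*The optimum.* By property 1, each cleared line gives a light ball. A grid point lies on no cleared line with probability $(1-p)^t\le1/t$, and we cover such points by singletons. Hence $E[\kappa]\le2t^3p+t^2$, and Theorem 15 gives $E[\mathrm{OPT}(D)]=O(t^2\log t)$.

*Any estimator.* Suppose an estimator makes $Q$ expected calls on this random input. Call a cleared line *exposed* once one of its blockers lies in a view. Reveal the status of each special line only when a ranking scanned by the oracle first reaches one of its blockers. At each such moment the scan stops with probability $1-p$. So a call exposes at most $p/(1-p)\le2p$ new lines in expectation.

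By property 2, if a view contains at least two grid points, then each of them lies on an exposed line. The expected number of grid points that appear in any view is therefore at most $Q+2ptQ$. By Lemma 14, it is at least $t^3/3$. Hence $Q=\Omega(t^3/\log t)$, and the ratio is $\Omega(t/\log^2t)$. Since we may take $N=\Theta(t^6)$, the theorem follows. □

## 6. CONCLUSIONS

For objects on a known finite set of planar sites, the cost of estimating an aggregate on a particular dataset is its cover number. For fixed $k$, one algorithm comes within a factor $O(\log N+1/\epsilon)$ of this cost on all datasets, and no algorithm has a better general guarantee when $N\ge\epsilon^{-2}$. The same quantity governs uniform sampling.

Three questions remain open here. We do not know the best ratio in three dimensions. We do not know whether the dependence on $k$ can be removed without longer result lists. Finally, COVER keeps a weight for every disk, so practical use would require a much more compact representation.
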